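# Stabilization of a Flexible Beam with Tip Mass and Matched Disturbance from One Measurement: The Unique Deflection Sensor and Its Exact Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one measurement suffices to stabilize a uniform Euler–Bernoulli beam with tip mass $m$ against an arbitrary bounded disturbance matched with the control. Mei (2020) achieved this with two deflection measurements. Among all continuous linear functionals of the deflection, exactly one up to scaling works alone: a weighted integral with an explicit analytic weight independent of $m$. Given its noise-free output, a nonlinear time-varying controller makes the total energy decay faster than every exponential. For every other deflection sensor, no causal controller achieves convergence. We also find the exact price of noise for the exceptional sensor. If the noise is bounded by $\varepsilon e^{-\gamma t}$ and the disturbance has root mean square at most $D$, the optimal worst-case asymptotic energy norm is $D/(m\gamma)$, for all $\varepsilon,\gamma>0$. It follows that two is the least number of deflection sensors for which rejection tolerates small persistent noise.

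## 1 Introduction

We study how few measurements are needed to stabilize the system

$$
\begin{cases}
w_{tt}(x,t)+w_{xxxx}(x,t)=0, & x\in(0,1),\ t>0,\\
w(0,t)=w_x(0,t)=w_{xx}(1,t)=0,\\
-w_{xxx}(1,t)+mw_{tt}(1,t)=u(t)+F(t).
\end{cases}\tag{1.1}
$$

Here $w$ is the deflection, $m>0$ the tip mass, $u$ the control and $F$ an unknown disturbance.

Let $H_E^2=\{p\in H^2(0,1):p(0)=p'(0)=0\}$ and $V=\{p\in H^4(0,1)\cap H_E^2:p''(1)=0\}$, the latter with the $H^4$ norm. The state $X=(w,w_t,mw_t(1,\cdot))$ belongs to $\mathbf H=H_E^2\times L^2(0,1)\times\mathbb R$, where

$$\|(p,q,\eta)\|^2=\int_0^1(|p''|^2+|q|^2)\,dx+|\eta|^2/m .$$

The operator $A(p,q,\eta)=(q,-p^{(4)},p'''(1))$, with domain $\mathcal D(A)=\{(p,q,\eta):p\in V,\ q\in H_E^2,\ \eta=mq(1)\}$, is skew-adjoint with compact resolvent. Put $S(t)=e^{At}$ and $B=(0,0,1)$. Then (1.1) reads

$$\dot X=AX+Bf,\qquad f=u+F,\qquad X(0)=X_0 .$$

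Solutions are mild solutions, and we call $f$ the *force*. Spaces are complexified when needed, with inner products linear in the first argument.

A *sensor* is a scalar output

$$y(t)=\ell_0(w(\cdot,t))+\ell_1(w_t(\cdot,t)),\tag{1.2}$$

where $\ell_0,\ell_1$ are real continuous linear functionals on $V$. Since $t\mapsto\int_0^tX$ is continuous in $\mathcal D(A)$, the output is always defined as the distribution $\partial_t\ell_0(\int_0^tw)+\partial_t^2\ell_1(\int_0^tw)$. We call it a *deflection sensor* if $\ell_1=0$. Displacements, slopes, strains, shear forces, weighted integrals and their linear combinations are deflection sensors. The *measurement* is $y+\xi$, where $\xi$ is noise.

A *controller* assigns an input $u\in L^1_{loc}[0,\infty)$ to each triple of data $(X_0,F,\xi)$ under consideration, subject to one rule.

> **(C)** Let $u$ be the input assigned to one triple. If a second triple, driven by the same $u$, gives the same measurement on $(0,t)$, then its assigned input equals $u$ on $(0,t)$.

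A compensator obeys (C) whenever it sees the plant only through the input and the measurement and its closed loop is uniquely solvable on finite intervals. It may be nonlinear, time-varying, infinite-dimensional or implicitly defined.

For $F=0$, uniform stabilization of beams with a tip load was studied by Rao [12]. Conrad and Morgül [3] and Guo [6] used the two signals $w_t(1,t)$ and $w_{xxxt}(1,t)$. With a disturbance, Li, Xu and Han [10] used three measurements. Mei [11] reduced these to the two deflection sensors $w_{xx}(0,t)$ and $w(1,t)$, using infinite-dimensional disturbance estimators of the kind developed in [4, 14, 15]. He also showed that $w_{xx}(0,t)$ alone suffices when $F=0$. Recently Humaloja and Paunonen [8] gave an abstract version of this method for collocated boundary control systems. These works give sufficient sets of measurements. They leave open whether one deflection sensor can suffice for (1.1) when $F$ is present.

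The answer involves the following sensor. Let $\beta_1<\beta_2<\cdots$ be the positive roots of $1+\cosh\beta\cos\beta=0$, so that $\beta_n=(n-\frac12)\pi+o(1)$. Let

$$\varphi_n(x)=\cosh\beta_nx-\cos\beta_nx-\frac{\cosh\beta_n+\cos\beta_n}{\sinh\beta_n+\sin\beta_n}(\sinh\beta_nx-\sin\beta_nx)$$

be the modes of the cantilever without tip mass. Define

$$y_*(t)=\int_0^1k(x)w(x,t)\,dx,\qquad k=\sum_{n\ge1}\frac{\beta_n^3}{\sinh\beta_n+\sin\beta_n}\,\varphi_n .\tag{1.3}$$

Numerically, $k\approx1.593\varphi_1+1.928\varphi_2+0.376\varphi_3+0.045\varphi_4$. We also write

$$\operatorname{rms}(F)=\limsup_{t\to\infty}\Big(\frac1t\int_0^tF^2\Big)^{1/2}.$$

*Our contributions are the following.*

1. *From the noise-free output $y_*$ alone, a nonlinear time-varying controller makes $\|X(t)\|$ decay faster than every exponential, for every bounded $F$. A globally Lipschitz internal uncertainty is also allowed (Theorem 3.2).*
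2. *For every deflection sensor other than a nonzero multiple of $y_*$, no controller achieves convergence for all initial states and bounded $F$. For every other sensor (1.2), the attainable exponential rates have a finite ceiling (Theorem 4.1).*
3. *For $y_*$, with bounded $F$, $\operatorname{rms}(F)\le D$ and $|\xi(t)|\le\varepsilon e^{-\gamma t}$, the optimal worst-case value of $\limsup\|X(t)\|$ is exactly $D/(m\gamma)$ (Theorems 3.3 and 4.2).*
4. *No single deflection sensor tolerates small persistent noise, whereas Mei's pair does (Corollary 4.3).*

Several ideas come from earlier work. The signal $y_*$ is a flat output. Parametrizing beam motions by Gevrey series in a flat output goes back to Aoustin et al. [1]; see also [2, 9]. The weight $k$ is an entire gauge in the sense of M. G. Krein [5, 13], and its construction and uniqueness follow the pattern of that theory. That transmission zeros obstruct estimation under unknown inputs is classical in finite dimensions [7]. To our knowledge, the resulting classification of sensors for (1.1), the stabilization from $y_*$ and the exact noise limit are new.

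Section 2 constructs the sensor, an estimator and a controller. Section 3 analyzes the closed loop, and Section 4 proves the lower bounds. Section 5 concludes, and the Appendix treats the two-sensor case. Unless indicated otherwise, constants $C,c>0$ depend only on $m$.

## 2 Sensor, estimator and controller design

For $\mu=\tau^4\in\mathbb C$ set

$$W(x,\mu)=\tau^{-3}\big[(\sinh\tau+\sin\tau)(\cosh\tau x-\cos\tau x)-(\cosh\tau+\cos\tau)(\sinh\tau x-\sin\tau x)\big].$$

This expression is invariant under $\tau\mapsto i\tau$ and tends to $2x^2-\frac23x^3$ as $\tau\to0$. Hence $W$ is an entire $V$-valued function of $\mu$, and

$$\|W(\cdot,\mu)\|_{H^4}\le Ce^{3|\mu|^{1/4}}.\tag{2.1}$$

The functions $\sinh\tau+\sin\tau$ and $\cosh\tau+\cos\tau$ have no common zero. Indeed, a common zero would give $\cos^2\tau-\sin^2\tau=1$, hence $\sin\tau=\sinh\tau=0$ and $\tau=0$, where the second function equals $2$. So $W(\cdot,\mu)$ is nonzero and spans the solutions in $V$ of $p^{(4)}=\mu p$.

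Direct calculation gives $W_{xx}(0,\mu)=2\tau^{-1}(\sinh\tau+\sin\tau)$ and

$$
\begin{aligned}
\Delta_0(\mu)&:=-W_{xxx}(1,\mu)=2(1+\cosh\tau\cos\tau),\\
\Delta(\mu)&:=\Delta_0(\mu)-m\mu W(1,\mu)=\Delta_0(\mu)-2m\tau(\cosh\tau\sin\tau-\sinh\tau\cos\tau).
\end{aligned}
$$

For real $\mu$ and $p=W(\cdot,\mu)$, the function $q=\mu p^2-2p'p'''+(p'')^2$ is constant, and $(xq+3pp'''-p'p'')'=4\mu p^2$. Therefore

$$p''(0)^2=\mu p(1)^2-2p'(1)p'''(1),\qquad 4\mu\|p\|_{L^2}^2=p''(0)^2+3p(1)p'''(1).\tag{2.2}$$

Finally, let $\mathbf W(s)=(p,sp,msp(1))$ with $p=W(\cdot,-s^2)$. Then $\mathbf W(s)\in\mathcal D(A)$ and

$$(s-A)\mathbf W(s)=\Delta(-s^2)B.\tag{2.3}$$

Thus $e^{st}\mathbf W(s)$ is a solution with force $\Delta(-s^2)e^{st}$.

**Lemma 2.1.** *The weight $k$ is real analytic on $[0,1]$ and satisfies*

$$\int_0^1k(x)W(x,\mu)\,dx=1\qquad(\mu\in\mathbb C).\tag{2.4}$$

*Moreover, the functions $W(\cdot,\mu)$, $\mu\in\mathbb R$, span a dense subspace of $V$.*

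*Proof.* **Step 1.** The operator $d^4/dx^4$ on $V_0=\{p\in V:p'''(1)=0\}$ is positive and self-adjoint in $L^2(0,1)$, with compact resolvent. Its eigenvalues are the zeros $\nu_n=\beta_n^4$ of $\Delta_0$, and its eigenfunctions are $W_n=W(\cdot,\nu_n)$. These span a dense subspace of $V_0$ in the $H^4$ norm. Since $V_0$ has codimension one in $V$ and $W(\cdot,0)\notin V_0$, the density assertion follows.

By (2.2), $\|W_n\|_{L^2}=(\sinh\beta_n+\sin\beta_n)/\beta_n^3$. Hence $\varphi_n=W_n/\|W_n\|_{L^2}$ and $k=\sum_n W_n/\|W_n\|_{L^2}^2$.

The coefficients in (1.3) are $O(\beta_n^3e^{-\beta_n})$, and $\beta^{4j}e^{-\beta/2}\le2^{4j}(4j)!$. So $\|k^{(4j)}\|_{L^2}\le C2^{4j}(4j)!$ for all $j$. Interpolating the intermediate derivatives shows that $k$ is analytic.

**Step 2.** Integration by parts gives

$$(\nu_n-\mu)\int_0^1W_nW(\cdot,\mu)\,dx=W_n(1)\Delta_0(\mu).$$

Letting $\mu\to\nu_n$, we get $\|W_n\|_{L^2}^2=-W_n(1)\Delta_0'(\nu_n)$. Thus the zeros $\nu_n$ are simple, and for $\mu\notin\{\nu_n\}$,

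$$\int_0^1kW(\cdot,\mu)\,dx=\Delta_0(\mu)\sum_n\frac1{\Delta_0'(\nu_n)(\mu-\nu_n)}.$$

On the closed curve $\{(j\pi+ir)^4:|r|\le j\pi\}$ we have $|\Delta_0|\ge2(\sinh j\pi-1)$. Integrate $1/[\Delta_0(\nu)(\nu-\mu)]$ over this curve and let $j\to\infty$. The residue theorem shows that the last sum equals $1/\Delta_0(\mu)$. By continuity, (2.4) holds for all $\mu$. ∎

By (2.3), the eigenvalues of $A$ are $i\omega_n$, $n\in\mathbb Z\setminus\{0\}$, where $\omega_{\pm n}=\pm\tau_n^2$ and $0<\tau_1<\tau_2<\cdots$ are the positive roots of $\Delta(\tau^4)=0$. Put $\tau_{-n}=\tau_n$ and

$$\kappa_n=\|\mathbf W(i\omega_n)\|,\qquad \Phi_n=\mathbf W(i\omega_n)/\kappa_n,\qquad b_n=\langle B,\Phi_n\rangle .$$

The $\Phi_n$ form an orthonormal basis, and $\Phi_{-n}=\overline{\Phi_n}$. Let $P_N$ be the orthogonal projection onto the modes $|n|\le N$. By (2.3),

$$E_n(z):=\langle\mathbf W(i\omega_n+z),\Phi_n\rangle=\frac{b_n\Delta(-(i\omega_n+z)^2)}{z}=:\sum_{l\ge0}E_{n,l}z^l,\qquad E_{n,0}=\kappa_n .\tag{2.5}$$

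**Lemma 2.2.** *All $b_n$ are nonzero. For some integer $n_0$, as $n\to+\infty$,*

$$\tau_n=(n+n_0+\tfrac14)\pi+O(n^{-1}),\qquad |b_n|\sim\frac1{m\tau_n},\qquad\kappa_n\sim\frac{e^{\tau_n}}{\sqrt2\,\tau_n}.$$

*Moreover, with the convention $0^0=1$,*

$$|\omega_n-\omega_l|\ge c|n-l|(|n|+|l|),\qquad |E_{n,l}|\le C\kappa_ne^{2l}l^{-2l}.\tag{2.6}$$

*Proof.* **Step 1.** Divide the equation $\Delta(\tau^4)=0$ by $2m\tau\cosh\tau$. It becomes $\sqrt2\sin(\tau-\pi/4)=r(\tau)$, where $r$ and $r'$ are $O(1/\tau)$. This gives the asymptotics of $\tau_n$ and the first bound in (2.6).

Let $\mu=\tau_n^4$ and $p=W(\cdot,\mu)$, so that $p'''(1)=-m\mu p(1)$. Then $\|p''\|^2_{L^2}=\mu(\|p\|_{L^2}^2+mp(1)^2)$, and (2.2) yields

$$\kappa_n^2=\tfrac12\big(p''(0)^2+m\mu p(1)^2\big),\qquad |b_n|=\tau_n^2|p(1)|/\kappa_n .$$

If $p(1)=0$, the first identity in (2.2) gives $p''(0)=0$, which is false. So $b_n\ne0$. The remaining asymptotics follow from

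$$p''(0)\sim e^{\tau_n}/\tau_n,\qquad |p(1)|=|\Delta_0(\mu)|/(m\mu)\sim e^{\tau_n}/(\sqrt2\,m\tau_n^4).$$

**Step 2.** By conjugation we may assume $n>0$. Let $\tau^2=\omega_n-iz$ with $\operatorname{Re}\tau\ge0$. Since $|z|=|\tau-\tau_n||\tau+\tau_n|$, we have

$$|\tau-\tau_n|\le\min\{|z|^{1/2},|z|/\tau_n\}.$$

The derivative of $\tau\mapsto\Delta(\tau^4)$ is bounded by $C(1+|\tau|)e^{|\operatorname{Re}\tau|+|\operatorname{Im}\tau|}$. On the segment from $\tau_n$ to $\tau$, this is at most $C\tau_ne^{\tau_n+2|z|^{1/2}}$. Therefore

$$|E_n(z)|\le C|b_n|e^{\tau_n+2|z|^{1/2}}\le C\kappa_ne^{2|z|^{1/2}}.$$

Cauchy's estimate on $|z|=l^2$ completes the proof. ∎

We now design the estimator. Fix a smooth $\rho\ge0$, supported in $[0,1]$, with $\int\rho=1$ and

$$\|\rho^{(l)}\|_\infty\le C^{l+1}l^{3l/2}.\tag{2.7}$$

A multiple of $\exp(-[r(1-r)]^{-2})$ on $(0,1)$ has these properties. For $0<h\le1$ put $\rho_h(r)=h^{-1}\rho(r/h)$ and

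$$\Psi_{n,h}(r)=e^{i\omega_nr}\sum_{l\ge0}E_{n,l}\rho_h^{(l)}(r),\qquad
\mathcal O_{N,h}[y](t)=\sum_{|n|\le N}\Big(\int_0^h\Psi_{n,h}(r)y(t-r)\,dr\Big)\Phi_n .$$

By (2.6) and (2.7), the first series converges uniformly and $\|\Psi_{n,h}\|_{L^1}\le C_h\kappa_n$. The estimator $\mathcal O_{N,h}$ maps real signals to real states and uses no derivative of $y$.

**Lemma 2.3.** *For every solution with locally bounded force $f$, every bounded $\xi$ and every $t\ge h$,*

$$\|\mathcal O_{N,h}[y_*+\xi](t)-P_NX(t)\|\le h\|B\|\|f\|_{L^\infty(t-h,t)}+C_he^{\tau_N}\|\xi\|_{L^\infty(t-h,t)}.\tag{2.8}$$

*Moreover,*

$$X(t)=\lim_{h\to0}\lim_{N\to\infty}\mathcal O_{N,h}[y_*](t)\qquad(t>0).\tag{2.9}$$

*Proof.* We claim that

$$\int_0^h\Psi_{n,h}(r)y_*(t-r)\,dr=\int_0^h\rho_h(r)e^{i\omega_nr}\langle X(t-r),\Phi_n\rangle\,dr .\tag{2.10}$$

For the solution $e^{st}\mathbf W(s)$, (2.4) gives $y_*=e^{st}$. Termwise integration by parts shows that both sides of (2.10) then equal

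$$e^{st}E_n(s-i\omega_n)\int_0^h\rho_h(r)e^{(i\omega_n-s)r}dr .$$

Both sides are also continuous linear functionals of $(X(t-h),f)\in\mathbf H\times L^1(t-h,t)$. The pairs arising from exponential solutions span a dense subspace. Indeed, the values $s=i\omega_l$ give a dense span in $\mathbf H\times\{0\}$, and the forces $e^{s\,\cdot}$ with $s>0$ have dense span in $L^1$. This proves (2.10), and hence

$$\mathcal O_{N,h}[y_*](t)=P_N\int_0^h\rho_h(r)S(r)X(t-r)\,dr.$$

Since $\|S(r)X(t-r)-X(t)\|\le r\|B\|\|f\|_{L^\infty(t-h,t)}$, we obtain (2.9), and (2.8) for $\xi=0$. The noise term follows from $\sum_{|n|\le N}\kappa_n^2\le Ce^{2\tau_N}$. ∎

The next lemma uses the moment method to steer the state toward zero while controlling it at intermediate times.

**Lemma 2.4.** *There are $T\ge3$ and operators $\Lambda_t$ on $\mathbf H$, $0\le t\le T$, with $\|\Lambda_t\|\le4$, $\Lambda_T=0$ and*

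$$\lim_{N\to\infty}\ \sup_{0\le t\le T}\big\|\big(\Lambda_t-(1-t/T)I\big)(I-P_N)\big\|=0,\tag{2.11}$$

*having the following property. For each real $Z\in\mathbf H$ and $\delta>0$ there is a real trigonometric polynomial $u_{Z,\delta}$ such that the solution starting from $Z$ with force $u_{Z,\delta}$ satisfies*

$$\|X(t)-S(t)\Lambda_tZ\|\le\delta\|Z\|\qquad(0\le t\le T).$$

*Proof.* For a finite sum $Y=\sum Y_n\Phi_n$ define

$$u^Y(t)=\frac1T\sum_n\frac{Y_n}{b_n}e^{i\omega_nt},\qquad G_tY=\int_0^tS(-r)Bu^Y(r)\,dr .$$

If $Y$ is real, so is $u^Y$. We have $G_t=(t/T)I+R_t$, where the matrix of $R_t$ has zero diagonal and its $(l,n)$ entry is bounded by

$$\frac{2|b_l|}{T|b_n||\omega_n-\omega_l|}\le\frac{C}{T|l||n-l|}.$$

These bounds are square summable and independent of $t$. Fix $T\ge3$ so large that $\|R_t\|\le\frac12$ for all $t$. Square summability also gives $\sup_t\|R_t(I-P_N)\|\to0$.

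Thus $G_t$ extends to $\mathbf H$, with $\|G_t\|\le\frac32$ and $\|G_T^{-1}\|\le2$. Set $\Lambda_t=I-G_tG_T^{-1}$. The identity

$$\Lambda_t-(1-t/T)I=G_tG_T^{-1}R_T-R_t$$

gives (2.11). Finally, take $u_{Z,\delta}=u^Y$ with $Y=-P_NG_T^{-1}Z$, where $N$ is the least positive integer with $\frac32\|(I-P_N)G_T^{-1}Z\|\le\delta\|Z\|$. The solution is $S(t)(Z+G_tY)$, which has the required property. ∎

We can now describe the controller. Write $X=X^u+X^0$, where

$$X^u(t)=\int_0^tS(t-r)Bu(r)\,dr$$

and $X^0$ is the solution with initial state $X_0$ and force $F$. The controller knows $X^u$. Subtracting its output from the measurement gives $y^0+\xi$, where $y^0$ is the output of $X^0$.

Let $I_j=[jT,(j+1)T]$. For each $j\ge1$ we shall choose two objects:

- a sampling period $h_j\le1$ with $T/h_j\in\mathbb N$, giving sampling times $t_{j,l}=jT+lh_j$;
- a real estimate $\widehat X_j(t)$ of $X^0(t)$ for $t\in I_j$, computed from $y^0+\xi$ on $(0,t)$.

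Put $Z_j=X^u(jT)+\widehat X_j(jT)$, $\widehat F_{j,0}=0$, and

$$\widehat F_{j,l}=\operatorname{Re}\frac{\langle\widehat X_j(t_{j,l})-S(h_j)\widehat X_j(t_{j,l-1}),\Phi_1\rangle}{h_jb_1}\qquad(1\le l<T/h_j).$$

The control is zero on $[0,T)$, and afterwards

$$u(t)=u_{Z_j,e^{-j}}(t-jT)-\widehat F_{j,l}\qquad(t_{j,l}\le t<t_{j,l+1}).\tag{2.12}$$

The first term steers the estimated state. The second cancels the estimated disturbance of the preceding sampling interval. On each sampling interval, $u$ is bounded and is determined by earlier measurements. Hence the closed loop has a unique solution and (C) holds.

## 3 Stability of the closed-loop system

The estimation errors enter through

$$Q_j=X^0(jT)-\widehat X_j(jT),\qquad \zeta_j=\max_l|\langle X^0(t_{j,l})-\widehat X_j(t_{j,l}),\Phi_1\rangle| .$$

Note that $Z_j=X(jT)-Q_j$.

**Lemma 3.1.** *Under (2.12), for $j\ge1$ and $0\le t\le T$,*

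$$\|S(-t)X(jT+t)-\Lambda_tZ_j-Q_j\|\le e^{-j}\|Z_j\|+r_j,\tag{3.1}$$

*where $r_j=C\big(h_j^{1/4}\|F\|_{L^\infty(I_j)}+\zeta_j/h_j\big)$.*

*Proof.* By linearity and Lemma 2.4, it suffices to bound by $r_j$ the response to $F-\widehat F_{j,l}$ on $I_j$, starting from zero. Drop the index $j$, and put $D=\|F\|_{L^\infty(I_j)}$. Let $\overline F_l$ be the mean of $F$ on $[t_{l-1},t_l]$. Since

$$\langle X^0(t_l)-S(h)X^0(t_{l-1}),\Phi_1\rangle=b_1\int_{t_{l-1}}^{t_l}e^{i\omega_1(t_l-r)}F(r)\,dr,$$

we have $|\widehat F_l-\overline F_l|\le\omega_1hD+2\zeta/(h|b_1|)$. So we may replace $\widehat F_l$ by $\overline F_l$, for $l\ge1$, at an admissible cost.

The force then becomes $\sum_{l=1}^{T/h}g_l$, where

$$g_l=F\mathbf 1_{[t_{l-1},t_l)}-\overline F_l\mathbf 1_{[t_l,t_{l+1})}.$$

Each $g_l$ has integral zero and $L^1$ norm at most $2hD$. By Lemma 2.2, for $|r|\le h$,

$$\|S(r)B-B\|^2\le C\sum_{n\ge1}n^{-2}\min\{1,n^4h^2\}\le Ch^{1/2}.$$

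A pulse $g_l$ that has ended therefore contributes a state of norm

$$\Big\|\int\big(S(t_l-r)B-B\big)g_l(r)\,dr\Big\|\le Ch^{5/4}D.$$

There are at most $T/h$ such pulses. At any time at most two pulses are in progress, and together they contribute at most $4hD\|B\|$. Adding these bounds proves the lemma. ∎

**Theorem 3.2.** *For the noise-free sensor $y_*$ there is a controller, depending only on $m$, with the following property. For each $\alpha>0$ there is $M_\alpha$ such that*

$$\|X(t)\|\le M_\alpha e^{-\alpha t}\big(\|X_0\|+\|F\|_{L^\infty(0,t)}\big)\qquad(t\ge0)\tag{3.2}$$

*for all $X_0\in\mathbf H$ and $F\in L^\infty_{loc}[0,\infty)$.*

*Suppose instead that $F=v(w,w_t)+d$, where $d\in L^\infty(0,\infty)$ and $v:H^2(0,1)\times L^2(0,1)\to\mathbb R$ is globally Lipschitz. Then the same controller gives a unique global solution, and $\|X(t)\|=O(e^{-\alpha t})$ for every $\alpha>0$.*

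*Proof.* Use (2.9) to take $\widehat X_j=X^0$, and choose $h_j^{1/4}\le e^{-j^2}$. Then $Q_j=0$ and $\zeta_j=0$.

Suppose first that $F$ is bounded. Put $a=\|X_0\|+\|F\|_\infty$ and $x_j=\|X(jT)\|$. We have $\|X\|\le Ca$ on $[0,T]$, and (3.1) gives

$$x_{j+1}\le e^{-j}x_j+Ce^{-j^2}a,\qquad\sup_{I_j}\|X\|\le5x_j+Ce^{-j^2}a .$$

Multiplying the first inequality by $e^{j(j+1)/2}$ and summing yields $x_j\le Cae^{-j(j-1)/2}$. This proves (3.2) with $\|F\|_\infty$ on the right. By causality we may replace $F$ by $F\mathbf 1_{(0,t)}$, which gives (3.2) in general.

Now let $F=v(w,w_t)+d$. On each sampling interval $u$ is already determined, so the Lipschitz semilinear equation has a unique mild solution there. Thus the solution is global and $F$ is locally bounded. Put $\sigma(t)=\sup_{[0,t]}\|X\|$. For some $K$ depending on the data, (3.2) gives

$$\|X(t)\|\le Ke^{-t}(1+\sigma(t)).$$

Choose $t_0$ with $Ke^{-t_0}\le\frac12$. For $t\ge t_0$ we get $\sigma(t)\le\sigma(t_0)+\frac12(1+\sigma(t))$. So $X$ and $F$ are bounded, and (3.2) finishes the proof. ∎

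**Theorem 3.3.** *Let $\gamma>0$. For the sensor $y_*$ there is a controller, depending only on $m$ and $\gamma$, such that*

$$\limsup_{t\to\infty}\|X(t)\|\le\frac{\operatorname{rms}(F)}{m\gamma}$$

*for all $X_0\in\mathbf H$ and all $F,\xi\in L^\infty(0,\infty)$ with $\xi(t)=O(e^{-\gamma t})$.*

*Proof.* **Step 1: choice of the estimator.** Let $N_j$ be the largest $N\ge1$ with $\tau_N\le\gamma jT-\sqrt j$, or $1$ if there is none. Then $N_j$ is eventually nondecreasing, and $\tau_{N_j}\sim\gamma jT$. Let $h_j\to0$ so slowly that $C_{h_j^2}e^{-\sqrt j}/h_j\to0$, where $C_h$ is the constant in (2.8). Take

$$\widehat X_j=\mathcal O_{N_j,h_j^2}[y_*^0+\xi].$$

Lemma 2.3, applied to $X^0$, gives $\sup_{I_j}\|\widehat X_j-P_{N_j}X^0\|=o(h_j)$. Hence $r_j\to0$ and

$$Q_j=U_j+o(1),\qquad\text{where } U_j:=(I-P_{N_j})X^0(jT).$$

**Step 2: the modes that are not estimated.** The Gram matrix of the functions $e^{i\omega_nr}$ in $L^2(0,t)$ has diagonal entries $t$. Its other entries are bounded by $2/|\omega_n-\omega_l|$, and these bounds are square summable by (2.6). Therefore

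$$\sum_n\Big|\int_0^te^{-i\omega_nr}F(r)\,dr\Big|^2\le(t+C)\int_0^tF^2 .$$

It follows that

$$\|U_j\|\le\|(I-P_{N_j})X_0\|+\sup_{|n|>N_j}|b_n|\,\Big((jT+C)\int_0^{jT}F^2\Big)^{1/2}.$$

By Lemma 2.2, the supremum is at most $(1+o(1))/(m\gamma jT)$. Hence

$$\limsup_j\|U_j\|\le\operatorname{rms}(F)/(m\gamma).\tag{3.3}$$

**Step 3: steering causes no asymptotic overshoot.** Put $Y_j=S(T)U_{j-1}$, so that $P_{N_{j-1}}Y_j=0$. Inequality (3.1) at $t=T$ shows first that $X(jT)$ is bounded, and then that

$$X(jT)=Y_j+o(1).$$

By the variation of constants formula, for large $j$,

$$\|U_j-(I-P_{N_j})Y_j\|\le T\|(I-P_{N_j})B\|\,\|F\|_\infty,$$

and the right side tends to zero. Consequently

$$Q_j=(I-P_{N_j})Y_j+o(1),\qquad Z_j=P_{N_j}Y_j+o(1).$$

Since $P_{N_{j-1}}Y_j=0$, (3.1) and (2.11) give, uniformly in $t\in[0,T]$,

$$S(-t)X(jT+t)=(1-t/T)P_{N_j}Y_j+(I-P_{N_j})Y_j+o(1).$$

The two main terms are orthogonal. Thus $\sup_{I_j}\|X\|\le\|Y_j\|+o(1)=\|U_{j-1}\|+o(1)$, and (3.3) completes the proof. ∎

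**Remark 3.4.** Compared with [11], Theorem 3.2 uses one measurement instead of two, gives every decay rate, and includes the kinetic energy of the tip mass. In exchange, the sensor is distributed, the controller is nonlinear with sampling periods tending to zero, and $u$ is only shown to be locally bounded. Also, [11] allows any continuous $v$.

## 4 Lower bounds for arbitrary controllers

**Theorem 4.1.** *Consider a noise-free sensor (1.2) that is not a nonzero multiple of $y_*$. There are $\alpha_*\ge0$ and $c_*>0$, depending on the sensor and on $m$, with the following property. For every controller and every $D>0$, there are $X_0$ and a smooth $F$ with $\|X_0\|\le D$ and $\|F\|_\infty\le D$ such that*

$$\limsup_{t\to\infty}e^{\alpha_*t}\|w(\cdot,t)\|_{L^2}\ge c_*D .$$

*If $\ell_1=0$ or $\ell_0=0$, one can take $\alpha_*=0$.*

*Proof.* **Step 1: an invisible motion.** The solution $e^{st}\mathbf W(s)$ has output $\mathcal N(s)e^{st}$, where

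$$\mathcal N(s)=\ell_0(W(\cdot,-s^2))+s\,\ell_1(W(\cdot,-s^2)).$$

By (2.1), $\mathcal N$ is entire of order at most $\frac12$. Suppose it has no zero. By Hadamard's theorem it is then a nonzero constant $a$. Its even and odd parts give $\ell_0(W(\cdot,\mu))=a$ and $\ell_1(W(\cdot,\mu))=0$ for all $\mu$. Lemma 2.1 now implies that $y=ay_*$, contrary to assumption.

So $\mathcal N(s_0)=0$ for some $s_0$. Put $\sigma=\operatorname{Re}s_0$. If $\ell_1=0$, then $\mathcal N$ is even and we may take $\sigma\ge0$. If $\ell_0=0$, we take $s_0=0$. In all cases set $\alpha_*=\max\{0,-\sigma\}$.

Let $Z(t)$ be the real or the imaginary part of $e^{s_0t}\mathbf W(s_0)$, chosen so that its deflection $z(t)$ satisfies $z(0)\ne0$. Then $Z$ is a solution on $\mathbb R$ with zero output. Its force $f$ is smooth, and for some $K$,

$$\|Z(t)\|+|f(t)|\le Ke^{\sigma t}\qquad(t\in\mathbb R).$$

**Step 2: the case $\sigma\le0$.** Put $a=D/K$. By (C), the data $(X_0,F)=\pm a(Z(0),f)$ receive the same input. Their deflections therefore differ by $2az(t)$. Since $e^{-\sigma t}z(t)$ is periodic or constant, one of the two satisfies

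$$\limsup_{t\to\infty} e^{-\sigma t}\|w(\cdot,t)\|_{L^2}\ge a\|z(0)\|_{L^2}.$$

**Step 3: the case $\sigma>0$.** Choose $L$ so large that

$$e^{-\sigma L}\le\tfrac12,\qquad\sum_{l\ge1}\|z(-lL)\|_{L^2}\le\tfrac12\|z(0)\|_{L^2}.$$

Let $\chi(t)=\int_{-\infty}^t\rho$, $\tilde f=(1-\chi)f$ and $a=D/(2Ke^\sigma)$. For signs $\epsilon_l=\pm1$ and $0\le j\le\infty$, define the data

$$X_0^{(j)}=a\sum_{l=1}^j\epsilon_lZ(-lL),\qquad F^{(j)}(t)=a\sum_{l=1}^j\epsilon_l\tilde f(t-lL).$$

Each $F^{(j)}$ is smooth. Summing geometric series gives $\|X_0^{(j)}\|\le D$ and $\|F^{(j)}\|_\infty\le D$. Let $w^{(j)}$ be the corresponding closed-loop deflection.

Let $j<j'\le\infty$. On $[0,(j+1)L]$, the difference of the two sets of data generates the solution $a\sum_{j<l\le j'}\epsilon_lZ(t-lL)$, whose output is zero. By (C),

$$w^{(j')}(t)=w^{(j)}(t)+a\sum_{j<l\le j'}\epsilon_lz(t-lL)\qquad(0\le t\le(j+1)L).\tag{4.1}$$

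Given $\epsilon_1,\dots,\epsilon_j$, the triangle inequality allows us to choose $\epsilon_{j+1}$ so that

$$\|w^{(j)}((j+1)L)+a\epsilon_{j+1}z(0)\|_{L^2}\ge a\|z(0)\|_{L^2}.$$

Then (4.1) with $j'=\infty$ gives $\|w^{(\infty)}((j+1)L)\|_{L^2}\ge\frac a2\|z(0)\|_{L^2}$ for every $j$. ∎

Since $k$ is analytic and nonzero, it vanishes on no interval. Hence every deflection sensor that ignores some subinterval of the beam fails. This includes each of the two sensors of [11], and every linear combination of finitely many pointwise displacements, slopes, strains and shear forces.

We next show that Theorem 3.3 is optimal.

**Theorem 4.2.** *There is $C_0$, depending only on $m$, with the following property. For every controller using $y_*$ and all $D,\varepsilon,\gamma>0$, there are $F$ and $\xi$ with*

$$\|F\|_\infty\le C_0D,\qquad\operatorname{rms}(F)\le D,\qquad|\xi(t)|\le\varepsilon e^{-\gamma t},$$

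*such that the closed-loop solution with $X_0=0$ satisfies*

$$\limsup_{t\to\infty}\|X(t)\|\ge\frac D{m\gamma}.$$

*Proof.* **Step 1: a nearly invisible resonance.** Let $\chi(t)=\int_{-\infty}^t\rho$ as before. For $n\ge1$ put

$$\theta_n(t)=\sqrt2\,D\,\frac{b_n}{\kappa_n}\int_{-\infty}^t\chi,\qquad
Z^{[n]}(t)=\operatorname{Re}\Big[e^{i\omega_nt}\sum_{l\ge0}\frac{\mathbf W^{(l)}(i\omega_n)}{l!}\,\theta_n^{(l)}(t)\Big].$$

By (2.1) and Cauchy's estimate, the coefficients have graph norm at most $K_n^{l+1}l^{-2l}$ for some $K_n$. By (2.7), the series and its termwise derivative converge locally uniformly in $\mathcal D(A)$. Also $Z^{[n]}(0)=0$.

Compare Taylor coefficients at $s=i\omega_n$ in (2.3), (2.4) and (2.5). This shows that $Z^{[n]}$ is a solution, with force and output

$$f_n(t)=\sqrt2\,D\operatorname{Re}\Big[e^{i\omega_nt}\sum_{l\ge0}\frac{E_{n,l}}{\kappa_n}\chi^{(l)}(t)\Big],\qquad y_n(t)=\operatorname{Re}\big[e^{i\omega_nt}\theta_n(t)\big].$$

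By (2.6) and (2.7), $|f_n|\le C_0D$ uniformly in $n$. For $t\ge1$ we have $f_n(t)=\sqrt2\,D\cos\omega_nt$. Hence

$$|\langle Z^{[n]}(t),\Phi_{\pm n}\rangle|=|b_n|\Big|\int_0^te^{\mp i\omega_nr}f_n(r)\,dr\Big|\ge|b_n|D\Big(\frac t{\sqrt2}-C\Big).$$

Together with $|b_n|/\kappa_n\le Ce^{-\tau_n}$, this gives, for $t\ge0$,

$$\|Z^{[n]}(t)\|\ge|b_n|D(t-C),\qquad|y_n(t)|\le CDte^{-\tau_n},\qquad\int_0^tf_n^2\le D^2(t+C).\tag{4.2}$$

**Step 2: choice of times and frequencies.** Set $t_0=0$. Given $t_{j-1}$, take a large $n=n_j$ and put $t_j=(\tau_n-\sqrt{\tau_n})/\gamma$. As $n\to\infty$ we have $|b_n|t_j\to1/(m\gamma)$ and $t_je^{-\tau_n+\gamma t_j}\to0$. By (4.2), we can therefore arrange that $t_j\ge t_{j-1}+2^j$ and

$$\sup_{[0,t_j]}|y_n|\le\varepsilon e^{-\gamma t_j},\qquad\|Z^{[n]}(t_j-t_{j-1})\|\ge\Big(1-\frac1j\Big)\frac D{m\gamma}.$$

On $[t_{j-1},t_j)$ define

$$F(t)=\epsilon_jf_{n_j}(t-t_{j-1}),\qquad\xi(t)=-\epsilon_jy_{n_j}(t-t_{j-1}),$$

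with signs $\epsilon_j$ still to be chosen. The bounds on $\|F\|_\infty$ and $\xi$ hold. For $t\in[t_{j-1},t_j]$ we have $\int_0^tF^2\le D^2(t+Cj)$. Since $t_j\ge2^j$, it follows that $\operatorname{rms}(F)\le D$.

**Step 3: choice of signs.** Let $X^{(j)}$ be the closed-loop solution when $F$ and $\xi$ are replaced by zero after time $t_j$. For a common input, the truncations at $t_{j-1}$ and at $t_j$ give the same measurement on $(0,t_j)$, because the added noise cancels the added output. By (C),

$$X(t_j)=X^{(j)}(t_j)=X^{(j-1)}(t_j)+\epsilon_jZ^{[n_j]}(t_j-t_{j-1}).$$

The first term on the right does not depend on $\epsilon_j$. One choice of $\epsilon_j$ therefore gives $\|X(t_j)\|\ge(1-1/j)D/(m\gamma)$. ∎

Theorems 3.3 and 4.2 determine the minimax value for the sensor $y_*$. For all $D,\varepsilon,\gamma>0$,

$$\min_{\text{controllers}}\ \sup_{\substack{X_0\in\mathbf H,\ F\in L^\infty,\ \operatorname{rms}(F)\le D\\ |\xi(t)|\le\varepsilon e^{-\gamma t}}}\ \limsup_{t\to\infty}\|X(t)\|=\frac D{m\gamma}.$$

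In particular, reducing the noise amplitude $\varepsilon$ does not reduce the residual.

Call a finite set of sensors *noise tolerant* if, for all $D,\delta>0$, there are $\varepsilon>0$ and a controller such that $\limsup\|X(t)\|\le\delta$ whenever $X_0\in\mathbf H$, $\|F\|_\infty\le D$ and $\|\xi\|_\infty\le\varepsilon$.

**Corollary 4.3.** *The least size of a noise tolerant set of deflection sensors is two.*

*Proof.* For a single deflection sensor other than a nonzero multiple of $y_*$, apply Theorem 4.1 and the inequality $\|w\|_{L^2}\le\|X\|$. For a nonzero multiple of $y_*$, apply Theorem 4.2 with $D/C_0$ in place of $D$ and with $\gamma$ arbitrarily small. The worst-case residual is then infinite for every $\varepsilon>0$. Finally, the pair $w_{xx}(0,t)$, $w(1,t)$ is noise tolerant by Theorem 6.2. ∎

## 5 Concluding remarks

The two deflection measurements of [11] can be replaced by one, and up to scaling there is only one such replacement. With exact data it gives every exponential rate. With noise of size $\varepsilon e^{-\gamma t}$ it leaves the optimal residual $D/(m\gamma)$, and under persistent noise two deflection sensors are necessary and sufficient.

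For sensors that mix deflection and velocity, Theorem 4.1 gives only a ceiling on the rate. We have not classified which of them allow rejection at some finite rate.

## 6 Appendix

Here we show that the pair $y=(w_{xx}(0,t),w(1,t))$ of [11] is noise tolerant. The proof uses the standard multiplier and compactness–uniqueness arguments.

**Lemma 6.1.** *For all $D,\delta>0$ there is $\varepsilon>0$ such that every solution on $[0,3]$ with $|f|\le D$ and $\|y\|_{L^2(0,3)}\le\varepsilon$ satisfies $\|X(3)\|\le\delta$.*

*Proof.* Put

$$E(t)=\int_0^1(w_t^2+w_{xx}^2)\,dx,\qquad J(t)=2\int_0^1(1-x)w_xw_t\,dx .$$

Then $|J|\le E$. For classical solutions, integration by parts gives

$$\int_0^3\!\!\int_0^1(w_t^2+3w_{xx}^2)\,dx\,dt=J(3)-J(0)+\int_0^3w_{xx}(0,t)^2dt,\qquad\frac d{dt}\|X\|^2=2f\,w_t(1,t).\tag{6.1}$$

By density, these identities extend to mild solutions with $f\in L^2(0,3)$. They also show that $(X_0,f)\mapsto y$ is bounded from $\mathbf H\times L^2$ to $L^2$.

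Suppose the lemma fails. After scaling down, there are solutions $X_j$ with $|f_j|\le D$, $y_j\to0$ in $L^2$ and $\|X_j(3)\|=\delta$. Along a subsequence, $X_j(0)$ and $f_j$ converge weakly. Hence $X_j(t)\rightharpoonup X(t)$ for each $t$, where $X$ is a solution with zero output.

For this limit, $w(1,\cdot)=0$, so $w_t(1,\cdot)=0$ and $E=\|X\|^2$ is constant. The first identity in (6.1) gives $3E\le2E$. Thus $X=0$.

The embedding $H^2\subset H^1$ is compact, so $J_j(0)$ and $J_j(3)$ tend to zero. The tip velocities tend to zero pointwise and boundedly. By (6.1),

$$\int_0^3\|X_j\|^2dt\to0,\qquad\sup_{t\in[0,3]}\big|\|X_j(t)\|^2-\|X_j(3)\|^2\big|\to0 .$$

This contradicts $\|X_j(3)\|=\delta$. ∎

**Theorem 6.2.** *The pair $w_{xx}(0,t)$, $w(1,t)$ is noise tolerant.*

*Proof.* Fix $D$ and a number $\delta'>0$. At each sampling time $t\ge T\ge3$, select a solution on $[t-3,t]$ whose force is bounded by $D$ and whose output differs from $y^0+\xi$ by at most $\varepsilon$. One exists, namely $X^0$. Make the selection depend only on the signal $y^0+\xi$ on that interval, and let $\widehat X_j(t)$ be the final state of the selected solution.

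The difference between this solution and $X^0$ has force bounded by $2D$ and output bounded by $2\varepsilon$. If $\varepsilon$ is small enough, Lemma 6.1 gives $\|\widehat X_j(t)-X^0(t)\|\le\delta'$.

Use the controller (2.12) with a constant period $h_j=h$. Then $\|Q_j\|\le\delta'$ and $\zeta_j\le\delta'$. Applying (3.1) first at $t=T$ and then for all $t\in[0,T]$, we obtain

$$\limsup_{t\to\infty}\|X(t)\|\le C\big(h^{1/4}D+\delta'/h\big).$$

Choosing first $h$, then $\delta'$, and then $\varepsilon$ makes the right side as small as required. ∎
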